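# Worst-Case Sublinear Convergence of Feasible Newton Interior Point Methods at Non-Isolated Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the near-quadratic convergence of Riemannian interior point methods proved by Obara, Okuno, and Takeda extends to non-isolated minimizers. For every odd $n\ge3$, we construct a polynomial problem in four variables that satisfies the linear independence constraint qualification and strict complementarity and has a paraboloid of weak sharp minimizers. On this problem, no convergent sequence of strictly feasible, unregularized primal-dual Newton steps that includes a full dual step has error $o(k^{-2n/(n-2)})$. This holds for all barrier parameters and step lengths, and for every second-order retraction provided the steps tend to zero. The exponent is attained on the example and tends to $2$ as $n$ grows. We also consider general Morse–Bott solution sets that are curved in every direction. There, away from the critical points of a reduced barrier, a short extrapolation step can be accepted only if the barrier parameter decreases at least quadratically. Finally, on a two-variable example with specified starting points and tolerances, the interior point trust region method converges at best linearly in the number of subproblems solved.

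**Keywords** Riemannian optimization · Interior point method · Local convergence · Non-isolated minimizers · Lower bound

**Mathematics Subject Classification** 65K05 · 90C30 · 90C51

## 1 Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathcal M}\ f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m, \tag{1}
$$

where $\mathcal M$ is a Riemannian manifold and $f,g_1,\dots,g_m$ are of class $C^\infty$.

Obara, Okuno, and Takeda [9] analyzed interior point methods (IPMs) whose outer iterations begin with an *extrapolation*, that is, one full Newton step for the new barrier parameter. The technique goes back to Gould et al. [6] in the Euclidean setting. The analysis in [9] assumes the linear independence constraint qualification (LICQ), strict complementarity (SC), the second-order sufficient condition (SOSC), a second-order retraction, and barrier parameters with

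$$
\mu_{k+1}=o(\mu_k)\quad\text{and}\quad \mu_k^2=o(\mu_{k+1}). \tag{2}
$$

Near a solution, the extrapolated point then passes the stopping test, so no inner iteration is needed. The update $\mu_{k+1}=c\mu_k^{1+r}$ with $c,r\in(0,1)$ gives convergence of order $1+r$. The same conclusion holds for their Riemannian interior point trust region method (RIPTRM) [10].

The SOSC forces the minimizer to be isolated, and the extended version of [9] asks what happens at non-strict minimizers. Several results suggest that little should be lost. Unregularized Newton IPMs converge quadratically without uniqueness of the solution for linear programs [14], and for monotone linear complementarity problems with a strictly complementary solution [13]. For bound constraints, Armand and Tran [3] obtained superlinear convergence of a regularized IPM with an error bound in place of the SOSC. Rebjock and Boumal [11] showed that the usual substitutes for the SOSC in unconstrained optimization are equivalent to the Morse–Bott property. They also showed that exact trust region steps can fail to be captured by such minimizers.

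Existing negative results for IPMs address other situations. Monteiro and Wright [8] excluded superlinear convergence for a class of Newton IPMs when SC fails. Wächter and Biegler [12] showed that a class of infeasible IPMs can fail to approach the feasible set. Gilbert, Gonzaga, and Karas [5] constructed wildly oscillating central paths with $C^\infty$ data. The lower bounds of Allamigeon et al. [2] concern linear programs of growing dimension. We are not aware of an earlier sublinear lower bound, valid for arbitrary barrier updates and step lengths, on a fixed polynomial problem with the LICQ, SC, and a growth condition.

### 1.1 Our Contribution

1. **A sublinear lower bound that is attained.** For every odd $n\ge3$, we give a polynomial problem on $\mathbb R^4$ with two constraints and an unbounded solution set $S$. It satisfies the LICQ and SC, and its minimizers are weak sharp in the sense of [4]: $f(x)-\min f\ge\operatorname{dist}(x,S)$ for all feasible $x$. Every convergent, strictly feasible Newton run (Definition 3.1) that takes a full dual step, or starts with equal multipliers, satisfies
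$$
\limsup_{k\to\infty}\ k^{2n/(n-2)}\operatorname{dist}(x_k,S)>0
$$
(Theorem 4.5). The method of [9] attains this exponent with suitable barrier parameters and a suitable starting point (Theorem 4.6). Thus no tuning of these Newton steps recovers even linear convergence. With $C^\infty$ data and straight-line steps, the error can be forced to stay above $1/\log k$ (Proposition 4.7).

2. **A general obstruction to (2).** Assume the LICQ and SC, and suppose that the minimizers form a Morse–Bott manifold that is curved in every direction. Near a minimizer that is not a critical point of a reduced barrier, a short extrapolation can pass the stopping test only if $\mu_{k+1}=O(\mu_k^2)$ (Theorem 4.1). This reverses the second requirement in (2).

3. **A lower bound for RIPTRM.** On a problem with two variables and quadratic data, we specify starting points and tolerances for which outer iteration $k$ solves $\Theta(\log(1/\mu_k))$ subproblems instead of one (Theorem 5.1).

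Table 1 compares these results with earlier ones.

**Table 1.** Local rates of IPMs. The last two rows are worst-case examples.

| Reference | Setting | Steps | Local rate |
|---|---|---|---|
| [6, 9] | LICQ, SC, SOSC | extrapolation | near-quadratic |
| [13, 14] | linear or monotone linear, SC | Newton | quadratic |
| [3] | bound constraints, error bound | regularized Newton | superlinear |
| Theorem 5.1 | LICQ, SC, Morse–Bott | exact trust region | at best linear |
| Theorems 4.5, 4.6 | LICQ, SC, weak sharp minima | feasible Newton | at best $k^{-2n/(n-2)}$ |

### 1.2 Paper Organization

Section 2 fixes notation, and Section 3 defines the methods. Section 4 contains the general obstruction and the sublinear bounds. Section 5 treats RIPTRM, and Section 6 describes what remains open. Three longer proofs are in the appendices.

## 2 Preliminaries

The letter $C$ denotes a positive constant that may change from line to line, and $\mathbf 1$ is the vector of ones.

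### 2.1 Notation from Riemannian Geometry

We write $\operatorname{grad}$ and $\operatorname{Hess}$ for the Riemannian gradient and Hessian [1]. Throughout, $R$ is a smooth second-order retraction: each curve $s\mapsto R_x(sv)$ starts at $x$ with velocity $v$ and zero covariant acceleration. On a Euclidean space, this means that

$$
R_x(p)=x+p+O(\|p\|^3) \tag{3}
$$

locally uniformly in $x$. The *standard retraction* is $R_x(p)=x+p$.

The second fundamental form of a submanifold $S\subset\mathcal M$ is denoted by $\mathrm{II}$. Thus $\mathrm{II}(v,v)$ is the normal part of the initial acceleration of any curve in $S$ with initial velocity $v$.

### 2.2 Optimality Conditions

For $\omega=(x,y)\in\mathcal M\times\mathbb R^m$, put

$$
\mathcal L(\omega)=f(x)-\sum_i y_ig_i(x),\qquad
\Psi(\omega)=\bigl(\operatorname{grad}_x\mathcal L(\omega),\ (y_ig_i(x))_i\bigr).
$$

A *KKT pair* is a zero $\omega^*=(x^*,y^*)$ of $\Psi$ with $g(x^*)\ge0$ and $y^*\ge0$. Its active set is $\mathcal A=\{i:g_i(x^*)=0\}$. The LICQ says that the vectors $\operatorname{grad}g_i(x^*)$, $i\in\mathcal A$, are linearly independent. SC says that $y_i^*>0$ for all $i\in\mathcal A$.

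## 3 The Class of Methods

Call $\omega$ *strictly feasible* if $g(x)>0$ and $y>0$. Fix a tolerance $\theta>0$. A strictly feasible $\omega$ is *$\mu$-admissible* if

$$
\|\operatorname{grad}_x\mathcal L(\omega)\|\le\theta\mu
\quad\text{and}\quad
\|(y_ig_i(x))_i-\mu\mathbf 1\|\le\theta\mu .
$$

This is the stopping test of [9] with tolerances $\theta\mu$.

Let $\nu\in\mathbb R^m_+$ be a vector of barrier parameters. A Newton direction $d=(d_x,d_y)$ for the equation $\Psi(\omega)=(0,\nu)$ is a solution of

$$
\begin{aligned}
\operatorname{Hess}_x\mathcal L(\omega)[d_x]+\operatorname{grad}f(x)&=\sum_i\hat y_i\operatorname{grad}g_i(x),\\
y_i\,\mathrm Dg_i(x)[d_x]+g_i(x)\hat y_i&=\nu_i\qquad(i=1,\dots,m),
\end{aligned} \tag{4}
$$

where $\hat y=y+d_y$. Eliminating $\hat y$ leaves a system for $d_x$ with the operator

$$
H(\omega)=\operatorname{Hess}_x\mathcal L(\omega)+\sum_i\frac{y_i}{g_i(x)}\operatorname{grad}g_i(x)\otimes\operatorname{grad}g_i(x).
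$$

Hence (4) has a unique solution when $H(\omega)\succ0$.

**Definition 3.1.** A *Newton run* is an infinite sequence of strictly feasible points $\omega_k=(x_k,y_k)$ with

$$
x_{k+1}=R_{x_k}(p_k),\qquad p_k=\alpha_kd_{x,k},\qquad y_{k+1}=y_k+\sigma_kd_{y,k},
$$

where $\alpha_k,\sigma_k\in[0,1]$ and $(d_{x,k},d_{y,k})$ solves (4) at $\omega_k$ for some $\nu_k\in\mathbb R^m_+$. The run is *convergent* if $\omega_k$ tends to a KKT pair and $\|p_k\|\to0$.

For the standard retraction, $\|p_k\|\to0$ follows from the convergence of $x_k$. The parameters $\nu_k,\alpha_k,\sigma_k$ may be chosen with full knowledge of the problem and need not be monotone. As in [12], the class is defined only by the linear equations that its steps satisfy.

The *extrapolation* with parameter $\mu_k$ is the step with $\nu_k=\mu_k\mathbf 1$ and $\alpha_k=\sigma_k=1$. Algorithm 1 of [9] needs no inner iteration precisely when it generates a run of extrapolations in which each $\omega_{k+1}$ is $\mu_k$-admissible. Definition 3.1 also covers inner iterations made of feasible damped Newton steps, with each step counted once.

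## 4 Local Convergence Analysis

### 4.1 Analysis of the Extrapolation

We replace the SOSC by the following assumptions on a KKT pair $\omega^*$.

**Assumption 1.** The point $x^*$ is a local minimizer at which the LICQ and SC hold. Let $\tilde f$ be the restriction of $f$ to the manifold $\{x:g_i(x)=0,\ i\in\mathcal A\}$. The critical points of $\tilde f$ near $x^*$ form a smooth submanifold $S$ of positive dimension, and $\ker\operatorname{Hess}\tilde f(x^*)=T_{x^*}S$.

**Assumption 2.** $\mathrm{II}(v,v)\ne0$ for every nonzero $v\in T_{x^*}S$.

Assumption 1 is the Morse–Bott property on the active manifold. By the LICQ, each $x\in S$ near $x^*$ has a unique multiplier $\bar y(x)$, which depends smoothly on $x$. Define the *reduced barrier* on $S$ by

$$
\psi(x)=\sum_{i\in\mathcal A}\log\bar y_i(x)-\sum_{i\notin\mathcal A}\log g_i(x).
$$

For a linear program, a minimizer of $\psi$ is the analytic center of the optimal face.

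**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and that $\mathrm D\psi(x^*)\ne0$. Then there are $C,\delta>0$ with the following property. Let $0<\mu_+\le\mu\le\delta$, and let $\omega$ be $\mu$-admissible and within distance $\delta$ of $\omega^*$. Let $d$ solve (4) with $\nu=\mu_+\mathbf 1$. If $\|d\|\le\delta$ and $(R_x(d_x),y+d_y)$ is $\mu_+$-admissible, then*

$$
\mu_+\le C\mu^2 .
$$

*Proof.* See Appendix A. ∎

The proof compares two lengths. Along $S$, the barrier exerts a force of order $\mu_+$ against a Hessian of size $O(\mu)$. So, when $\mu_+\gg\mu^2$, the step has length at least of order $\mu_+/\mu$. The curvature of $S$ allows only steps of length $O(\sqrt{\mu_+})$. The latter scale also appears in the trust region radius of Hinder and Ye [7].

Theorem 4.1 leaves two possibilities under (2): long steps, and convergence to a critical point of $\psi$. The following problem in $x=(t,z)\in\mathbb R^2$ shows that neither need help:

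$$
\min\ z-t^2\quad\text{subject to}\quad g_1=z-t^2\ge0,\quad g_2=1-t^2\ge0. \tag{5}
$$

Its feasible set is convex, and its minimizers form a compact parabolic arc. Assumptions 1 and 2 hold at every minimizer with $|t|<1$, and $\psi=-\log(1-t^2)$.

**Proposition 4.2.** *Use the standard retraction on (5), and let $\{\mu_k\}$ satisfy (2). Every Newton run consisting of extrapolations has $t_k=0$ for all large $k$. If, in addition, $y_{0,1}=1$, $y_{0,2}>\mu_0$, and $\mu_{k+1}\le\mu_k/2$ for all $k$, then the extrapolations from any point with $t_0\ne0$ lose strict feasibility after finitely many steps.*

*Proof.* The $z$-component of (4) gives $\hat y_1=1$, so $y_{k,1}=1$ for $k\ge1$. When $y_1=1$, the other equations give

$$
d_t=-t\,\hat y_2/y_2,\qquad \hat y_2=\frac{\mu_k}{1+t^2},\qquad g_1(x+d_x)=\mu_k-d_t^2 .
$$

Put $\lambda_k=y_{k+1,2}/y_{k,2}$ and $\rho_k=\mu_k/\mu_{k-1}$. For $k\ge2$, we have $t_{k+1}=(1-\lambda_k)t_k$ and $\rho_k/2<\lambda_k<2\rho_k$. Strict feasibility requires $\lambda_k^2t_k^2<\mu_k$, and therefore

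$$
\rho_kt_k^2<4\mu_{k-1}. \tag{6}
$$

If $t_k=0$ for some $k\ge1$, then all later $t_k$ vanish. Suppose that this never happens. Since $\lambda_k\to0$, we have $|t_k|=e^{-o(k)}$. By (2), $\mu_k$ decays faster than every geometric sequence. Hence (6) gives $\sum_k\rho_k<\infty$, and $t_k$ has a nonzero limit. Now (6) gives $\mu_k=O(\mu_{k-1}^2)$, contradicting (2).

Under the additional hypotheses, $t_{k+1}=(1-\lambda_k)t_k$ with $\lambda_k<1$ for all $k\ge0$. So $t_k$ never vanishes, and no infinite run exists. ∎

### 4.2 A Sublinear Lower Bound for All Barrier Updates

One might hope to avoid Theorem 4.1 by abandoning (2) or by damping the steps. We now rule this out in the worst case.

Fix an odd integer $n\ge3$, and put

$$
\gamma=\frac{2n}{n-2},\qquad N_1=2,\qquad N_2=4.
$$

For $x=(u,t,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$, define

$$
w=z-\|t\|^2,\qquad
P(u,t)=\sum_{i=1}^2u^{N_i}\left(\frac{t_i^{n+1}}{n+1}+\frac u2(t_i-1)^2\right).
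$$

Consider the following problem of degree $n+5$ on Euclidean $\mathbb R^4$:

$$
\min\ f=2u+P(u,t)\quad\text{subject to}\quad g_1=u+w\ge0,\quad g_2=u-w\ge0. \tag{7}
$$

The term $P$ is negligible in the objective near $u=0$, but it determines the $t$-component of the Newton direction. Its derivatives are

$$
P_{t_i}=u^{N_i}A_i,\qquad P_{ut_i}=u^{N_i-1}B_i,\qquad P_{t_it_i}=u^{N_i}Q_i,\qquad P_{t_1t_2}=0,
$$

where

$$
A_i=t_i^n+u(t_i-1),\qquad B_i=N_iA_i+u(t_i-1),\qquad Q_i=nt_i^{n-1}+u. \tag{8}
$$

We call $\omega$ *balanced* if $y_1=y_2$. At a balanced point with $y=(\eta,\eta)$, the Lagrangian equals $2(1-\eta)u+P$.

**Lemma 4.3.** *The solution set of (7) is $S=\{u=w=0\}$, and every feasible point satisfies*

$$
u\le\operatorname{dist}(x,S)\le\sqrt2\,u\le f(x). \tag{9}
$$

*The KKT pairs are the points of $S\times\{(1,1)\}$, and the LICQ and SC hold at each of them. Moreover, $H(\omega)\succ0$ at every balanced, strictly feasible point sufficiently close to a given KKT pair.*

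*Proof.* Feasibility means $|w|\le u$, and then $P\ge0$. Comparing $x$ with $(0,t,\|t\|^2)\in S$ gives (9). Since $f=0$ on $S$, this identifies the solution set.

At a KKT pair, stationarity in $z$ and $u$ gives $y_1=y_2$ and $y_1+y_2=2+P_u\ge2$. So both constraints are active, $P_u=0$, and $y=(1,1)$. The gradients of $u$ and $w$ are independent, which gives the LICQ.

Finally, let $p=(p_u,p_t,p_z)$ and $p_w=\mathrm Dw[p]$. Since $P_{uu}\ge0$ and $0<g_j<2u$,

$$
\langle Hp,p\rangle\ge\sum_i\left(u^{N_i}Q_ip_{t_i}^2+2u^{N_i-1}B_ip_up_{t_i}\right)+\frac\eta u\,(p_u^2+p_w^2).
$$

For bounded $x$, we have $Q_i>0$ and $|B_i|\le CQ_i$. Hence the $i$-th cross term is at most $\frac12u^{N_i}Q_ip_{t_i}^2+Cp_u^2$ in absolute value. The form is therefore positive definite when $u$ is small and $\eta$ is near $1$. ∎

In particular, a safeguard that modifies $H$ only when it fails to be positive definite is inactive at these points.

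The $z$-component of (4) reads $\hat y_1=\hat y_2$ at every point. Consequently, every Newton run on (7) satisfies

$$
y_{k+1,1}-y_{k+1,2}=(1-\sigma_k)(y_{k,1}-y_{k,2}). \tag{10}
$$

A run is therefore balanced from some index on if it starts balanced or takes one full dual step.

At a balanced point, write $\hat y=(\hat\eta,\hat\eta)$ and $p=\alpha d_x$. Multiplying the remaining equations of (4) by $\alpha$ gives

$$
2\alpha\hat\eta=\alpha(2+P_u)+P_{uu}p_u+\sum_iu^{N_i-1}B_ip_{t_i}, \tag{11}
$$

$$
Q_ip_{t_i}=-\alpha A_i-B_i\,p_u/u\qquad(i=1,2), \tag{12}
$$

$$
g_j+\mathrm Dg_j[p]=(1-\alpha\hat\eta/\eta)\,g_j+\alpha\nu_j/\eta\qquad(j=1,2). \tag{13}
$$

We first show that feasibility limits the length of a step.

**Lemma 4.4.** *Every convergent, eventually balanced Newton run on (7) satisfies $\|p_k\|^2\le C(u_k+u_{k+1})$ for all large $k$.*

*Proof.* Drop the index $k$ and mark the next iterate by $+$. Put

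$$
\ell_j=g_j+\mathrm Dg_j[p],\qquad \rho=u+u_++\|p\|^3 .
$$

The run converges, so $\eta\to1$ and, by (11), $\alpha\hat\eta$ is bounded. Since $\nu_j\ge0$ and $0<g_j<2u$, equation (13) gives $\ell_j\ge-Cu$.

By (3), $p_u=O(\rho)$. Hence $\ell_1+\ell_2=2(u+p_u)=O(\rho)$, and so each $\ell_j$ is $O(\rho)$. It follows that

$$
\mathrm Dw[p]=\tfrac12(\ell_1-\ell_2)-w=O(\rho).
$$

Strict feasibility and (3) give

$$
0<g_1(x_+)=\ell_1-\|p_t\|^2+O(\|p\|^3),
$$

so $\|p_t\|^2=O(\rho)$. As $p_z=\mathrm Dw[p]+2\langle t,p_t\rangle$, we obtain $\|p\|^2\le C(u+u_++\|p\|^3)$. The cubic term can be absorbed because $p\to0$. ∎

**Theorem 4.5.** *Let $R$ be any second-order retraction on $\mathbb R^4$. Consider a convergent Newton run on (7) in which $y_{0,1}=y_{0,2}$, or $\sigma_k=1$ for at least one $k$. Then*

$$
\limsup_{k\to\infty}\ k^{\gamma}\operatorname{dist}(x_k,S)>0 .
$$

*In particular, neither $\operatorname{dist}(x_k,S)$ nor $f(x_k)$ converges R-linearly to zero.*

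*Proof.* By (10), the run is eventually balanced. Let $(0,t^*,z^*)$ be the limit of $x_k$. Suppose that the conclusion fails. Then $u_k=o(k^{-\gamma})$ by (9). Define

$$
U_k=\max_{j\ge k}u_j,\qquad T_k=\sum_{j\ge k}\sqrt{U_j}.
$$

Since $\gamma/2-1=2/(n-2)$,

$$
T_k=o\bigl(k^{-2/(n-2)}\bigr). \tag{14}
$$

Lemma 4.4 and (3) give, for large $k$,

$$
\sum_{j\ge k}\|p_j\|\le CT_k,\qquad \|t_k-t^*\|\le CT_k. \tag{15}
$$

*Step 1: there are indices after which the run travels very little.* We claim that

$$
\liminf_{k\to\infty}\ T_k/U_k^{1/n}=0 .
$$

Otherwise, $T_k-T_{k+1}=\sqrt{U_k}\le CT_k^{n/2}$ for all large $k$. Since $T_k\to0$ and $n>2$, this implies $T_{k+1}\ge T_k/2$ eventually. The mean value theorem then gives

$$
T_{k+1}^{1-n/2}-T_k^{1-n/2}\le C.
$$

Summing yields $T_k^{1-n/2}=O(k)$, which contradicts (14) and proves the claim.

Fix a small $\varepsilon>0$. Take a large $k$ with $T_k\le\varepsilon U_k^{1/n}$, and choose $K\ge k$ with $u_K=U_k$. Writing $s=u_K$, we have

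$$
u_j\le s\quad(j\ge K),\qquad T_K\le\varepsilon s^{1/n}. \tag{16}
$$

The index $K$ can be taken arbitrarily large, so we may assume $s\le1$. Let $K'$ be the first index after $K$ with $u_{K'}<s/2$. The constants below do not depend on $\varepsilon$ or $K$.

*Step 2: changing $u$ forces movement in $t$.* Consider an iterate with index $K\le j<K'$, so that $s/2\le u\le s$. For each $i\in\{1,2\}$, there are two cases.

- If $t_i^*\ne0$, then $A_i\to(t_i^*)^n\ne0$ as $K\to\infty$. By (8), $B_i/A_i\to N_i$, and $Q_i/|A_i|$ stays bounded.
- If $t_i^*=0$, then (15) and (16) give $|t_i|\le C\varepsilon s^{1/n}$. By (8), $A_i=-u(1+O(\varepsilon))$, $B_i/A_i=N_i+1+O(\varepsilon)$, and $Q_i\le Cs^{1-1/n}$.

Take $\varepsilon$ small and $K$ large. Then $B_1/A_1$ is within $1/4$ of $\{2,3\}$, and $B_2/A_2$ is within $1/4$ of $\{4,5\}$. In all cases,

$$
\frac{B_2}{A_2}-\frac{B_1}{A_1}\ge\frac12,\qquad \frac{Q_i}{|A_i|}\le Cs^{-1/n}.
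$$

Divide (12) by $A_i$ and subtract the two equations. The step length $\alpha$ cancels:

$$
\left(\frac{B_2}{A_2}-\frac{B_1}{A_1}\right)\frac{p_u}{u}
=\frac{Q_1}{A_1}p_{t_1}-\frac{Q_2}{A_2}p_{t_2}.
$$

Thus $|p_u|\le Cs^{1-1/n}\|p\|$. Lemma 4.4 gives $\|p\|^3\le Cs\|p\|$, so (3) yields

$$
|u_{j+1}-u_j|\le Cs^{1-1/n}\|p_j\|\qquad(K\le j<K').
$$

*Step 3: contradiction.* Summing the last inequality and using (15) and (16), we obtain

$$
\frac s2<u_K-u_{K'}\le Cs^{1-1/n}T_K\le C\varepsilon s .
$$

This is impossible for small $\varepsilon$. The final assertion follows from (9). ∎

### 4.3 Attainment of the Bound and the Smooth Case

The exponent in Theorem 4.5 is the exact optimal exponent for problem (7), and extrapolations alone attain it.

**Theorem 4.6.** *Let $\theta>0$ and use the standard retraction. There are a strictly decreasing sequence $\mu_k\to0$ and a convergent, balanced Newton run of extrapolations on (7) such that each $\omega_{k+1}$ is $\mu_k$-admissible, $H(\omega_k)\succ0$, and*

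$$
\operatorname{dist}(x_k,S)=\Theta(k^{-\gamma}).
$$

*Proof.* See Appendix B. ∎

If the data need only be smooth, a spiraling path in the spirit of [5] excludes every polynomial rate. For $u>0$, put

$$
\varphi(u)=\exp(-e^{1/u}),\qquad \chi(u)=u\,(\cos e^{2/u},\ \sin e^{2/u}).
$$

For $(u,t)\in\mathbb R\times\mathbb R^2$, consider

$$
\min\ u+\tfrac12\varphi(u)\|t-\chi(u)\|^2\quad\text{subject to}\quad u\ge0, \tag{17}
$$

where the second term is defined to be zero for $u\le0$. Locally in $t$, each derivative of that term is bounded by $\varphi(u)$ times a polynomial in $1/u$ and $e^{1/u}$, so the objective is $C^\infty$. The KKT pairs are the points with $u=0$ and $y=1$. They satisfy the LICQ and SC, and the minimizers are weak sharp.

**Proposition 4.7.** *With the standard retraction, every convergent Newton run on (17) satisfies $u_k\ge1/\log k$ for all large $k$.*

*Proof.* The $t$-components of (4), multiplied by $\alpha/\varphi$, give

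$$
\Bigl(\chi'-\frac{\varphi'}{\varphi}(t-\chi)\Bigr)p_u=p_t+\alpha(t-\chi).
$$

Both $t-\chi$ and the right-hand side are bounded along the run. Moreover, $\|\chi'\|\ge2e^{2/u}/u$ and $\varphi'/\varphi=e^{1/u}/u^2$. Hence $|u_{k+1}-u_k|\le Ce^{-2/u_k}$ for large $k$. It follows that

$$
e^{1/u_{k+1}}-e^{1/u_k}=O\bigl(u_k^{-2}e^{-1/u_k}\bigr)\to0,
$$

and so $e^{1/u_k}=o(k)$. ∎

## 5 Application to the RIPTRM

A trust region step need not be a Newton step, so Theorem 4.5 does not apply to RIPTRM. We analyze this method directly on (5), using the following rules from [9, 10].

Outer iteration $k$ starts at $\omega=\omega_k$ with a radius $\Delta\in[\Delta_{\min},\Delta_{\max}]$, where $\Delta_{\min}>0$. It computes a global minimizer $d$ of

$$
\tfrac12\langle H(\omega)d,d\rangle+\Bigl\langle\operatorname{grad}f-\mu_k\sum_i\frac{\operatorname{grad}g_i}{g_i},\,d\Bigr\rangle
\quad\text{subject to}\quad\|d\|\le\Delta, \tag{18}
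$$

and sets $\hat y_i=(\mu_k-y_i\mathrm Dg_i[d])/g_i$.

- If $(R_x(d),\hat y)$ is $\mu_k$-admissible and passes a second-order test, it is returned as $\omega_{k+1}$. That test holds whenever $H\succeq0$ at the new point.
- If $g(R_x(d))>0$ fails, the method keeps $\omega$ and solves (18) again with radius $\tau\|d\|$, where $\tau\in(0,1)$ is fixed.

The other rules of the method are never invoked in the runs below.

**Theorem 5.1.** *Apply RIPTRM to (5) with the standard retraction, $\theta=2$, and $\mu_k=c\mu_{k-1}^{1+r}$, where $c,r\in(0,1)$. Let $\mu_{-1}$ be sufficiently small, and let $\omega_0$ be any $\mu_{-1}$-admissible point with $1/8\le|t_0|\le1/4$.*

*Then $\omega_k$ converges to a KKT pair, and outer iteration $k$ solves $\Theta(\log(1/\mu_k))$ subproblems. If $M_k$ is the total number of subproblems solved in iterations $0,\dots,k$, then the distance from $\omega_{k+1}$ to the set of KKT pairs is at least $e^{-CM_k}$.*

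*Proof.* See Appendix C. ∎

Such starting points exist: take $g_1(x_0)=\mu_{-1}$ and $y_0=(1,\mu_{-1}/g_2(x_0))$. Thus the barrier update that gives order $1+r$ per subproblem under the SOSC gives at best R-linear convergence here.

## 6 Conclusion

The SOSC in the local theory of [9] cannot be replaced by the Morse–Bott property, or even by weak sharpness. Curvature of the solution set is incompatible with the update rule (2) in the sense of Theorem 4.1. On problem (7), the best rate of the Newton runs covered by Theorem 4.5 is exactly $k^{-2n/(n-2)}$.

Three questions remain.

1. **Other steps.** Theorem 4.5 does not cover Hessian regularization, second-order corrections, infeasible iterates, or runs that never become balanced. It shows that a fast method must leave the class it describes.
2. **Compact solution sets.** The solution set of (7) is unbounded. We have not determined whether the same lower bound holds for a polynomial problem on a Euclidean space with a compact feasible set.
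3. **The worst exponent.** Our polynomial examples have exponents that decrease to $2$. We do not know whether polynomial data can force a smaller exponent.

## Appendix A Proof of Theorem 4.1

Work in normal coordinates centered at $x^*$, with $\partial$ denoting coordinate derivatives. Put

$$
F(\omega)=\bigl(\partial_x\mathcal L(\omega),(y_ig_i(x))_i\bigr),\qquad e=(0,\mathbf 1).
$$

Admissibility gives $F(\omega)=O(\mu)$. As bilinear forms, $\operatorname{Hess}_x\mathcal L$ and $\partial_x^2\mathcal L$ differ by Christoffel symbols times $\partial_x\mathcal L$. So (4) becomes

$$
(\mathrm DF(\omega)+E)\,d=-F(\omega)+\mu_+e,\qquad\|E\|=O(\mu). \tag{19}
$$

The Christoffel symbols vanish at $x^*$, and $R$ is second order. Hence the extrapolated point is

$$
\omega_+=\omega+d+o(\|d\|^2)\quad\text{as }(\omega,d)\to(\omega^*,0). \tag{20}
$$

*Step 1: the zero set of $F$.* By SC, the zeros of $F$ near $\omega^*$ form the manifold $W=\{(x,\bar y(x)):x\in S\}$. We show that

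$$
\ker\mathrm DF(\omega^*)=T_{\omega^*}W. \tag{21}
$$

The inclusion $\supset$ is clear. If $(v,b)$ lies in the kernel, then $b_i=0$ for $i\notin\mathcal A$, $\mathrm Dg_i[v]=0$ for $i\in\mathcal A$, and

$$
\partial_x^2\mathcal L\,v=\sum_{i\in\mathcal A}b_i\,\partial g_i .
$$

The form $\operatorname{Hess}\tilde f(x^*)$ is the restriction of $\partial_x^2\mathcal L$ to the tangent space of the active manifold. Therefore $v\in\ker\operatorname{Hess}\tilde f(x^*)=T_{x^*}S$. By the LICQ, $v$ determines $b$. The kernel thus has dimension at most $\dim W$, which proves (21).

Let $\bar\omega=(\bar x,\bar y(\bar x))$ be a point of $W$ nearest to $\omega$. Then $\omega-\bar\omega$ is normal to $W$. By (21) and continuity, $\mathrm DF(\bar\omega)$ is uniformly injective on the normal space. Taylor expansion gives

$$
\|\omega-\bar\omega\|\le C\|F(\omega)\|=O(\mu). \tag{22}
$$

*Step 2: an accepted step is short.* We claim that, for suitable $C$ and $\delta$,

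$$
\|d\|\le C(\sqrt{\mu_+}+\mu). \tag{23}
$$

Otherwise, there is a sequence of data satisfying the hypotheses with $\omega\to\omega^*$, $d\to0$, and $\sqrt{\mu_+}+\mu=o(\|d\|)$. Pass to a subsequence with $d/\|d\|\to\xi$. Dividing (19) by $\|d\|$ gives $\mathrm DF(\omega^*)\xi=0$, so $\xi\in T_{\omega^*}W$. Its $x$-component $v$ is nonzero because $W$ is a graph over $S$.

By (19) and (20),

$$
F(\omega_+)=\mu_+e-Ed+\tfrac12\mathrm D^2F(\omega^*)[d,d]+o(\|d\|^2).
$$

Both $F(\omega_+)$ and $\mu_+e$ are $O(\mu_+)=o(\|d\|^2)$, and $Ed=o(\|d\|^2)$. Hence $\mathrm D^2F(\omega^*)[\xi,\xi]=0$.

Take a curve $\phi$ in $W$ with $\phi(0)=\omega^*$ and $\phi'(0)=\xi$. Differentiating $F\circ\phi=0$ twice gives $\mathrm DF(\omega^*)\phi''(0)=0$. By (21), the $x$-component of $\phi''(0)$ is tangent to $S$. In normal coordinates, this component is the covariant acceleration at $x^*$. Thus $\mathrm{II}(v,v)=0$, contradicting Assumption 2.

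*Step 3: the barrier forces a long step.* For a unit vector $v\in T_{\bar x}S$, define $\ell=(v,\lambda)$ by

$$
\lambda_i=-\frac{\mathrm D\bar y_i[v]}{\bar y_i}\quad(i\in\mathcal A),\qquad
\lambda_i=\frac{\mathrm Dg_i[v]}{g_i}\quad(i\notin\mathcal A),
$$

with all quantities evaluated at $\bar x$. The vector $\ell$ is uniformly bounded, and $\ell^\top e=-\mathrm D\psi(\bar x)[v]$.

Differentiating $\partial_x\mathcal L(x,\bar y(x))=0$ along $S$ gives $\partial_x^2\mathcal L\,v=\sum_{i\in\mathcal A}\mathrm D\bar y_i[v]\,\partial g_i$. Also, $\mathrm Dg_i[v]=0$ for $i\in\mathcal A$. So, for any $(h,b)$,

$$
\begin{aligned}
\ell^\top\mathrm DF(\bar\omega)(h,b)
={}&\sum_{i\in\mathcal A}\bigl(\mathrm D\bar y_i[v]+\lambda_i\bar y_i\bigr)\mathrm Dg_i[h]\\
&+\sum_{i\notin\mathcal A}\bigl(\lambda_ig_i-\mathrm Dg_i[v]\bigr)b_i=0 .
\end{aligned}
$$

By (22), it follows that $\ell^\top\mathrm DF(\omega)=O(\mu)$ and $\ell^\top F(\omega)=O(\mu^2)$. Multiplying (19) by $\ell^\top$ gives

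$$
\mu_+\,|\mathrm D\psi(\bar x)[v]|\le C(\mu\|d\|+\mu^2).
$$

Since $\mathrm D\psi(x^*)\ne0$, we can choose $v$ so that $|\mathrm D\psi(\bar x)[v]|$ is bounded away from zero. With (23), we obtain $\mu_+\le C(\mu\sqrt{\mu_+}+\mu^2)$. This quadratic inequality in $\sqrt{\mu_+}/\mu$ implies $\mu_+\le C\mu^2$. ∎

## Appendix B Proof of Theorem 4.6

We prescribe the values of $u$ and recover the barrier parameters from the Newton equations. For $k\ge k_0$, put

$$
u_k=\Lambda k^{-\gamma},\qquad \beta_k=u_{k+1}/u_k-1,\qquad \theta'=\min\{\theta,1\}/4 .
$$

Then $\beta_k\sim-\gamma/k$. We choose $\Lambda$ large first and $k_0$ large afterwards. The constants in $O(\cdot)$ below are independent of both.

At index $k_0$, take $w=0$, $\eta=1$, and let each $t_i$ be the unique root of $A_i=0$. We maintain the invariant

$$
|A_i|\le u|\beta|\quad(i=1,2),\qquad|\eta-1|\le u,\qquad|w|\le\theta'u, \tag{24}
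$$

which implies strict feasibility.

*Definition of the step.* Suppose that (24) holds at index $k$, and drop that index. Set $\alpha=1$ and $p_u=\beta u$. Define $p_t$ by (12), $\hat\eta$ by (11), and $p_z$ and $\mu_k$ by

$$
\mathrm Dw[p]=-w\hat\eta/\eta,\qquad \mu_k=\eta p_u+u\hat\eta .
$$

Then (13) holds with $\nu=\mu_k\mathbf 1$. So $(x+p,(\hat\eta,\hat\eta))$ is the extrapolated point for $\mu_k$.

*The invariant.* The function $A_i$ is increasing in $t_i$, and $|A_i|\le u/4$. For small $u$, this gives

$$
(u/2)^{1/n}\le t_i\le(2u)^{1/n}.
$$

Therefore $Q_i^{-1}=O(u^{1/n-1})$ and $B_i=O(u)$. Equation (12) gives $p_t=O(u^{1/n}|\beta|)$. Expanding $A_i$ and using (8) and (12), we find

$$
A_i^+=A_i+Q_ip_{t_i}+\beta u(t_i-1)+O(u\beta^2)=-\beta N_iA_i+O(u\beta^2)=O(u\beta^2).
$$

Next, $P_u=O(u^2)$ and $P_{uu}=O(u)$, so (11) gives $\hat\eta=1+O(u^2)$. These estimates preserve the first two inequalities of (24) when $k_0$ is large.

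Since $2/n+2/\gamma=1$,

$$
\|p_t\|^2=O(u^{2/n}k^{-2})=O(\Lambda^{-2/\gamma}u).
$$

Consequently,

$$
w^+=(1-\hat\eta/\eta)\,w-\|p_t\|^2=O(u^2)+O(\Lambda^{-2/\gamma}u).
$$

This preserves the third inequality when $\Lambda$ and $k_0$ are large.

*The stopping test.* We have $\mu_k=u_{k+1}+O(u_k^2)>0$. This sequence is strictly decreasing, because $u_{k+1}-u_{k+2}$ has order $u_k/k$, which dominates $u_k^2$. At the new point,

$$
\operatorname{grad}_x\mathcal L=(2-2\hat\eta+P_u,\ P_{t_1},\ P_{t_2},\ 0)=O(u_k^2),
$$

$$
\hat\eta\,g_j-\mu_k=\pm w^++O(u_k^2).
$$

By (24), the new point is $\mu_k$-admissible.

Finally, $\omega_k\to(0,(1,1))$, and the whole run is close to this pair when $k_0$ is large. Lemma 4.3 gives $H(\omega_k)\succ0$ and $\operatorname{dist}(x_k,S)=\Theta(k^{-\gamma})$. Shifting the index completes the proof. ∎

## Appendix C Proof of Theorem 5.1

Consider one outer iteration, and write $\mu=\mu_{k-1}$ and $\mu_+=\mu_k$. All estimates are uniform, as $\mu\to0$, over $\mu$-admissible points with $1/16\le|t|\le1/2$ and radii $\Delta\le\Delta_{\max}$. We have $\mu_+=o(\mu)$ and $\mu=o(\sqrt{\mu_+})$.

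For problem (5),

$$
\operatorname{grad}_x\mathcal L=(at,\ 1-y_1),\qquad
\operatorname{Hess}_x\mathcal L=\operatorname{diag}(a,0),\qquad a=2(y_1+y_2-1). \tag{25}
$$

Admissibility shows that $y_1-1$, $y_2$, $g_1$, and $a$ are all $O(\mu)$.

*Step 1: the trial steps.* A global minimizer $d$ of (18) satisfies the stationarity equation of the quadratic with $H$ replaced by $H+\kappa I$, where $\kappa\ge0$ and $\kappa(\Delta-\|d\|)=0$ [1, Proposition 7.3.1]. In terms of $\hat y$, this reads

$$
\hat y_1=1+\kappa d_z,\qquad (a+\kappa)d_t+2t\kappa d_z+2t\hat y_2=0 .
$$

Substitute $\hat y_2=(\mu_++2ty_2d_t)/g_2$ and $g_1\hat y_1=\mu_+-y_1(d_z-2td_t)$. We obtain

$$
\kappa(d_t+2td_z)=-\frac{2t\mu_+}{g_2}+O(\mu|d_t|),\qquad d_z=2\zeta td_t+O(\mu), \tag{26}
$$

where $\zeta=y_1/(y_1+\kappa g_1)\in(0,1]$.

If $\kappa=0$, the first equation gives $|d_t|\ge c_1\mu_+/\mu$ for a constant $c_1>0$. If $\kappa>0$, then $\|d\|=\Delta$. Therefore

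$$
\|d\|\ge\min\{\Delta,\ c_1\mu_+/\mu\}. \tag{27}
$$

*Step 2: counting the trials.* Suppose that $\|d\|\ge\tau\sqrt{\mu_+}/2$, so that $\mu=o(\|d\|)$. The second equation in (26) gives $|d_t|\ge\|d\|/2$ and $|d_t+2td_z|\ge\|d\|/3$. The first then gives

$$
\kappa\|d\|=O(\mu_++\mu\|d\|). \tag{28}
$$

Thus $\hat y_1=1+O(\mu)$, and

$$
g_1(x+d)=\frac{\mu_++g_1(y_1-\hat y_1)}{y_1}-d_t^2=(1+o(1))\mu_+-d_t^2. \tag{29}
$$

If $g(x+d)>0$, then (29) gives $\|d\|\le3\sqrt{\mu_+}$. Otherwise $\|d\|\ge\sqrt{\mu_+}/2$, either by (29) or because $g_2(x+d)\le0$ requires $|d_t|\ge1/2$.

By (27) and induction, every trial up to and including the first with $g(x+d)>0$ satisfies the supposition $\|d\|\ge\tau\sqrt{\mu_+}/2$. Also, after $l$ reductions of the radius,

$$
\tau^lc_1\mu_+/\mu\le\|d\|\le\tau^l\Delta_{\max}.
$$

Hence a trial with $g(x+d)>0$ occurs. At the first such trial,

$$
\frac{\tau\sqrt{\mu_+}}{2\Delta_{\max}}\le\tau^l\le\frac{3\mu}{c_1\sqrt{\mu_+}}=O\bigl(\mu^{(1-r)/2}\bigr),
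$$

so $l=\Theta(\log(1/\mu_+))$.

*Step 3: this trial is returned.* It has $\|d\|=\Theta(\sqrt{\mu_+})$, so $\mu\|d\|=o(\mu_+)$. By (28), $\kappa=O(\sqrt{\mu_+})$, and therefore $\zeta\to1$. Put

$$
q=\frac{\mu_+}{(1-t^2)(1+4t^2)}\in[\mu_+/2,\ \mu_+].
$$

From (26), we get $\kappa d=-(2t,4t^2)\,q+o(\mu_+)$. Hence

$$
\hat y_1=1-4t^2q+o(\mu_+),\qquad \hat y_2=(1+4t^2)\,q+o(\mu_+).
$$

Both multipliers are positive. By (25), the new point has $a=2q+o(\mu_+)>0$, so $H\succeq0$ there. It also has

$$
\|\operatorname{grad}_x\mathcal L\|=\|(2t,4t^2)\|\,q+o(\mu_+)\le(\sqrt2+o(1))\,\mu_+ .
$$

By (29), $0<\hat y_1g_1(x+d)\le(1+o(1))\mu_+$, while $\hat y_2g_2(x+d)=(1+o(1))\mu_+$. So the new point is $\mu_+$-admissible with $\theta=2$, and it is returned.

*Step 4: the whole run.* Outer iteration $k$ moves $x$ by at most $3\sqrt{\mu_k}$. The sum of these bounds is below $1/16$ when $\mu_{-1}$ is small. By induction, $1/16\le|t_k|\le1/2$ for all $k$, and Steps 1–3 apply throughout.

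The sequence $x_k$ is Cauchy, $g_1(x_k)\to0$, and $y_k\to(1,0)$. Thus $\omega_k$ converges to a KKT pair. By (25) and complementarity, every KKT pair has $y_2=0$, whereas $y_{k+1,2}\ge\mu_k/2$. Since $M_k\ge C^{-1}\log(1/\mu_k)$, the final assertion follows. ∎

## References

1. Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press (2008)
2. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2, 140–178 (2018)
3. Armand, P., Tran, N.N.: Local convergence analysis of a primal–dual method for bound-constrained optimization without SOSC. J. Optim. Theory Appl. 189 (2021)
4. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM J. Control Optim. 31, 1340–1359 (1993)
5. Gilbert, J.C., Gonzaga, C.C., Karas, E.: Examples of ill-behaved central paths in convex optimization. Math. Program. 103, 63–94 (2005)
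6. Gould, N.I.M., Orban, D., Sartenaer, A., Toint, Ph.L.: Superlinear convergence of primal-dual interior point algorithms for nonlinear programming. SIAM J. Optim. 11, 974–1002 (2001)
7. Hinder, O., Ye, Y.: Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404
8. Monteiro, R.D.C., Wright, S.J.: Local convergence of interior-point algorithms for degenerate monotone LCP. Comput. Optim. Appl. 3, 131–155 (1994)
9. Obara, M., Okuno, T., Takeda, A.: Local near-quadratic convergence of Riemannian interior point methods. arXiv:2505.19724
10. Obara, M., Okuno, T., Takeda, A.: A primal-dual interior point trust region method for second-order stationary points of Riemannian inequality-constrained optimization problems. arXiv:2501.15419
11. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096
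12. Wächter, A., Biegler, L.T.: Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Program. 88, 565–574 (2000)
13. Ye, Y., Anstreicher, K.: On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. Math. Program. 62, 537–551 (1993)
14. Ye, Y., Güler, O., Tapia, R.A., Zhang, Y.: A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming. Math. Program. 59, 151–162 (1993)
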